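# A Convex Hull Proof of the Convergence of the General Multi-Step Matrix Splitting Iteration for PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Liu [1] introduced the general multi-step matrix splitting (GMMS) iteration for the PageRank problem. Their main theorem states that it converges from any initial vector, provided that the splitting is convergent, the parameter $\psi$ lies in $(0,1)$, and each outer step contains at least one inner step. We give a short proof of this theorem under the same assumptions. The $k$-th GMMS iterate lies in the convex hull of the iterates of the basic splitting method from the $k$-th onward, and so it has the same limit. The proof needs no formula for the GMMS iteration matrices, no estimate of their eigenvalues, and no specially constructed norm.

*Keywords.* PageRank, Inner-outer iteration, Matrix splitting, Convergence, Convex hull

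## 1. Introduction

PageRank ranks web pages by the stationary distribution of a random walk that either follows a link or restarts. Let $P\in\mathbb R^{n\times n}$ be the column stochastic matrix of link transitions, $v$ the probability vector of restarts, and $\alpha\in(0,1)$ the damping factor. The PageRank vector $x^*$ is the unique solution of

$$(I-\alpha P)x=b,\qquad b=(1-\alpha)v. \tag{1.1}$$

The power method for (1.1) can be slow when $\alpha$ is near 1. Gleich et al. [2] introduced the inner-outer (IO) iteration as an alternative, and Bai [3] proved its overall convergence without restrictions on the damping factors or the stopping tolerances. Gu et al. [4] placed one power step before each outer step (PIO), and Wen et al. [5] allowed several (MPIO). Tian et al. [6] extended the IO iteration to other splittings $I-\alpha P=M-N$ (GIO). The GMMS iteration of [1] contains all of these methods. They belong to the family of two-stage iterations, whose convergence for any number of inner steps is classical under sign conditions or $H$-matrix conditions on the splittings [7, 8].

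The convergence theorem [1, Theorem 3.2] imposes on the splitting only the condition $\rho(M^{-1}N)<1$. Its proof computes the iteration matrix $H_k$ of each outer step, estimates the eigenvalues of $H_k$ and of $H_k\cdots H_0$, and passes from spectral radii to a norm. We replace these steps by one induction on nested convex sets. The only input is the convergence of the basic splitting method.

The ingredients have precedents. Applying a map to a convex combination of earlier iterates is Mann's mean value method [9]; see [10] for extensions and [11] for linear maps. Trapping iterates in nested sets is the pattern of the asynchronous convergence theorem of Bertsekas and Tsitsiklis [12], and convexity plays here the role of their box condition. Bauschke and Tung [13] bound relaxed projection iterates by placing them in the convex hull of a family of orbits. Our contribution is to recognize the GMMS inner step as a mean value step and to take the convex hulls of the tails of one orbit as the nested sets. We are not aware of an earlier proof of this kind for the GMMS or GIO iteration.

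Section 2 describes the methods, and Section 3 proves the convergence theorem. Section 4 draws two comparison results from the proof, and Section 5 concludes.

## 2. The basic splitting and GMMS iteration methods

### 2.1. The basic splitting iteration method

Let $I-\alpha P=M-N$ with $M$ invertible, and put

$$R=M^{-1}N,\qquad T(y)=M^{-1}(Ny+b). \tag{2.1}$$

The basic splitting method generates $x_0,\,T(x_0),\,T^2(x_0),\dots$. The map $T$ is affine and fixes $x^*$, so

$$T^i(x_0)-x^*=R^i(x_0-x^*). \tag{2.2}$$

We recall the textbook convergence criterion [14], with its proof.

**Lemma 2.1.** *If $\rho(R)<q<1$, then $R^i=O(q^i)$ as $i\to\infty$. In particular, $\rho(R)<1$ implies $T^i(x_0)\to x^*$ for every $x_0$.*

**Proof.** For $i\ge n$, the $i$-th power of a Jordan block $\lambda I+J$ of $R$ is $\sum_{s<n}\binom is\lambda^{i-s}J^s$. This is $O(q^i)$ because $|\lambda|<q$. The second assertion follows from (2.2). □

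### 2.2. The GMMS iteration method

Fix $0<\psi<1$ and an integer $m\ge0$. The $k$-th outer step performs $m$ basic steps, followed by $m_k$ inner steps.

**The GMMS iteration method:**

$$\begin{cases}
z_k=T^m(x_k),\qquad x_{k,0}=x_k,\\
Mx_{k,j+1}=\psi Nx_{k,j}+(1-\psi)Nz_k+b,\qquad j=0,\dots,m_k-1,\\
x_{k+1}=x_{k,m_k}.
\end{cases} \tag{2.3}$$

Substituting $z_k=R^mx_k+\sum_{i=0}^{m-1}R^iM^{-1}b$ gives the scheme (3.7) of [1], to which the theorem of that paper refers. Algorithm 3 of [1] differs in starting the inner loop from $x_{k,0}=z_k$, and we treat both starts. The case $m=0$ is the GIO iteration. The splitting $M=I$, $N=\alpha P$ gives the IO, PIO and MPIO iterations for $m=0$, $m=1$ and $m\ge2$, respectively.

By (2.1), the middle line of (2.3) is the same as

$$x_{k,j+1}=T\big(\psi x_{k,j}+(1-\psi)z_k\big). \tag{2.4}$$

Thus an inner step averages two points and then takes one basic step.

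## 3. Convergence of the GMMS iteration method

**Theorem 3.1** ([1, Theorem 3.2]). *Let $I-\alpha P=M-N$ with $M$ invertible and $\rho(M^{-1}N)<1$. Let $0<\psi<1$, $m\ge0$, and $m_k\ge1$ for all $k$. Then, for every $x_0\in\mathbb R^n$, the sequence $\{x_k\}$ generated by (2.3) converges to the PageRank vector $x^*$. The same holds if the inner loops start from $x_{k,0}=z_k$.*

**Proof.** Let $C_k$ be the convex hull of $\{T^i(x_0):i\ge k\}$. Since $T$ is affine,

$$T(C_k)=C_{k+1}\subseteq C_k. \tag{3.1}$$

We show by induction that $x_k\in C_k$, which is clear for $k=0$. If $x_k\in C_k$, then $z_k\in C_k$ by (3.1), and so $x_{k,0}\in C_k$ for either start. Whenever $x_{k,j}\in C_k$, convexity and (3.1) give

$$x_{k,j+1}=T\big(\psi x_{k,j}+(1-\psi)z_k\big)\in C_{k+1}\subseteq C_k .$$

As there is at least one inner step, $x_{k+1}\in C_{k+1}$.

By Lemma 2.1, any ball centered at $x^*$ contains $T^i(x_0)$ for all large $i$. Being convex, it contains $C_k$, and hence $x_k$, for all large $k$. Therefore $x_k\to x^*$. □

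**Remark 1.** The proof in [1] needs repair at two points. The bound $\rho(H_k)<1$ is asserted there only as $m_k\to\infty$. Also, the norm in the final estimate is chosen for the product $H_k\cdots H_0$, so it may depend on $k$. The natural repair is to construct one operator norm with $\|R\|<1$, derive

$$H_k=(\psi R)^{m_k}+(1-\psi)\sum_{j=0}^{m_k-1}(\psi R)^jR^{m+1},$$

and sum a geometric series to get $\|H_k\|\le\|R\|$. For $M=I$, $N=\alpha P$, the 1-norm is such a norm. For a general splitting no fixed norm will do, because every real matrix $R$ with $\rho(R)<1$ occurs: take $M=(I-\alpha P)(I-R)^{-1}$ and $N=MR$. The proof above omits the construction of the norm, the formula and the summation. Its one input, the convergence of the basic method, is the special case $m=0$, $m_k=1$ of the theorem.

**Remark 2.** Under the assumptions of Theorem 3.1, one may also solve the inner system

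$$(M-\psi N)x_{k+1}=(1-\psi)Nz_k+b$$

exactly. Since $\rho(\psi R)<1$, its solution is the limit of $x_{k,j}$ as $j\to\infty$. The proof then goes through with the closures of the sets $C_k$ and with closed balls, using $T(\overline{C_k})\subseteq\overline{C_{k+1}}\subseteq\overline{C_k}$.

## 4. Some comparison results for the GMMS iteration method

The inclusion $x_k\in C_k$ compares the GMMS error with the error of the basic method in every norm.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, put $\mu=1$ if all inner loops start from $x_k$, and $\mu=m+1$ if they all start from $z_k$. Then, in every vector norm,*

$$\|x_k-x^*\|\le\sup_{i\ge\mu k}\|T^i(x_0)-x^*\|, \tag{4.1}$$

*and consequently $\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(R)^{\mu}$.*

**Proof.** We have $x_k\in C_{\mu k}$. For $\mu=1$ this was shown above. For the start $x_{k,0}=z_k$, suppose that $x_k\in C_\ell$. Then $z_k\in C_{\ell+m}$ by (3.1), and (2.4) places each $x_{k,j}$ with $j\ge1$ in $C_{\ell+m+1}$. The inclusion follows by induction.

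Since the norm is convex, this gives (4.1). By (2.2) and Lemma 2.1, the right side of (4.1) is $O(q^{\mu k})$ for every $q\in(\rho(R),1)$. □

**Remark 3.** Corollary 4.1 counts outer steps rather than work, since the $k$-th outer step applies $T$ a total of $m+m_k$ times. Its rate cannot be improved uniformly in the parameters. Take $M=I$, $N=\alpha P$ and $m_k=1$, so that $\rho(R)=\alpha$, and let $x_0-x^*$ be a nonzero fixed vector of $P$. With the start $z_k$, each outer step multiplies the error by exactly $\alpha^{m+1}$. With the start $x_k$, the factor is $\psi\alpha+(1-\psi)\alpha^{m+1}$, which tends to $\alpha$ as $\psi\to1$.

The next result drops the condition on $\rho(R)$ and allows $M-N$ to be singular.

**Corollary 4.2.** *Let $M,N\in\mathbb R^{n\times n}$ with $M$ invertible, let $b\in\mathbb R^n$, and define $T$ by (2.1). Suppose that $T^i(x_0)\to\bar x$ for a given $x_0$. If $m_k\ge1$ for all $k$, then the iteration (2.3) from $x_0$, with either start, converges to $\bar x$. The integer $m\ge0$ may change at each outer step, and $\psi\in[0,1]$ may change at each inner step.*

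**Proof.** The induction in the proof of Theorem 3.1 uses only that $T$ is affine, that the weights in (2.4) are convex, and that $m_k\ge1$. Hence $x_k\in C_k$. The last paragraph of that proof applies with $\bar x$ in place of $x^*$. □

For example, take $M=I$, $N=P$ and $b=0$, which is the undamped problem. If $P$ is primitive and $x_0$ is a probability vector, then the GMMS iterates converge to the stationary distribution of $P$. For an earlier treatment of inner-outer schemes for singular systems, based on paracontracting matrices, see [15].

## 5. Conclusion

Each GMMS step is built from convex combinations and applications of the basic splitting map. When every outer step contains at least one inner step, the $k$-th iterate is therefore an average of basic iterates of index at least $k$. This proves the convergence theorem of [1] for every convergent splitting and every $\psi\in(0,1)$, and it gives the error bound (4.1). The choice of $\psi$, $m$ and $m_k$ that minimizes the total work is a separate question, which this argument does not address.
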